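# Design-Based Inference up to the Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much dependence a single randomised experiment can carry before normal inference on a mechanism-level estimand breaks down. Yang (2025) obtains asymptotic normality of the aggregate Riesz estimator when the largest dependency neighbourhood has size $D_n=o(n^{1/4})$. We show that, with the same fourth moments, the correct exponent is $1/3$, and that the restriction is needed only for the cubic mean of the neighbourhood sizes. For the studentised estimator, independence can also be replaced by a condition on conditional means, under which the variance estimator need not be consistent. Under local dependence we obtain a Kolmogorov bound of order $D_n^{3/2}n^{-1/2}$, where existing bounds give $D_n^2n^{-1/2}$. The threshold and the rate are both optimal. At the threshold, consistent variance estimation can be impossible even for Gaussian outcomes.

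## 1 Introduction

An experiment is run once, but its conclusions are usually meant to hold on average over the environments in which it could have been run. Normal inference on such an average requires the units to supply enough separate pieces of information. Shared shocks and interference reduce that supply, so it matters exactly how much dependence can be tolerated.

Yang (2025) studies this question by letting potential outcomes depend on a latent random environment. The estimator is the Riesz estimator of Harshaw, Sävje and Wang (2022), whose error is a sum of centred unit-level terms $X_i$. Theorem 4 and Corollary 1 of Yang (2025) give normal limits for the standardised and studentised error. They assume bounded fourth moments, a variance $\sigma_n^2$ of order at least $1/n$, and dependency neighbourhoods of size at most $D_n=o(n^{1/4})$.

The exponent comes from the Wasserstein bound in Ross (2011), which is a multiple of
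$$
\frac{D_n^2}{\sigma_n^3}\sum_i\mathbb E|X_i|^3+\frac{D_n^{3/2}}{\sigma_n^2}\Big(\sum_i\mathbb EX_i^4\Big)^{1/2}.\tag{1.1}
$$
When $\sigma_n^2\asymp1/n$, the two terms have orders $D_n^2n^{-1/2}$ and $D_n^{3/2}n^{-1/2}$. The first survives in recent refinements. Cai, Shao and Zhang (2026) prove a Kolmogorov version of (1.1), and a studentised version with an extra factor that can be of order $D_n$. Janisch (2026) shows for dependency graphs that the first term alone bounds the Kolmogorov distance, which settles a conjecture of Janisch and Lehéricy (2024). In the present setting, none of these bounds goes beyond $n^{1/4}$.

This paper shows that the first term can be removed. That term bounds signed cubic sums by the sums of their absolute values. We show that the centring of the $X_i$ forces the signed sums to be negligible.

Three improvements of the limit theorem follow. The exponent becomes $1/3$. The maximum neighbourhood size is replaced by a cubic mean, so highly connected units are allowed. Finally, no independence is required: it suffices that units outside a neighbourhood do not predict the mean of its central unit. Under local dependence we also obtain the optimal rate of convergence.

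Two earlier lines of work are closest. Janson (1988) used the theorem of Marcinkiewicz (1939) to avoid estimating the third cumulant. A limit theorem for the standardised sum on a dependency graph with $D_n=o(n^{1/3})$ can be extracted from his criterion, and for $m$-dependent sequences that exponent goes back to Berk (1973); see also Janson (2021). We claim no novelty for those cases. Their cumulant and blocking arguments rely on independence between groups of units, which is unavailable here. Comets and Janžura (1998) used random normalisation to obtain normal limits for conditionally centred lattice fields with fixed neighbourhoods. Deb (2025) develops this idea for network models under smoothness conditions on conditional means. We use conditional centring in the same spirit, on arbitrary graphs and up to the exact growth threshold.

Section 2 sets out the framework, and Section 3 gives the limit theorem. Section 4 gives the rate, Section 5 proves optimality, and Section 6 concludes. Proofs are collected in Appendix B.

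## 2 Random Potential Outcomes and Conditional Centring

We use the framework of Yang (2025), and every object may depend on $n$. The assignment $z$ is drawn from a known design, independently of a latent environment $\omega$. Unit $i$ has potential outcome $\tilde y_i(z,\omega)$ and Riesz representer $\psi_i(z,\omega)$, both square integrable. Its treatment effect is $\theta_i=\mathbb E\hat\theta_i$, where $\hat\theta_i=\tilde y_i\psi_i$. For fixed weights $\nu_{ni}\ge0$, put
$$
\tau_n=\sum_{i=1}^n\nu_{ni}\theta_i,\qquad \hat\tau_n=\sum_{i=1}^n\nu_{ni}\hat\theta_i,\qquad \zeta_i=\hat\theta_i-\theta_i,\qquad X_i=\nu_{ni}\zeta_i .
$$

Each unit has a known neighbourhood $N_i\subset\{1,\dots,n\}$. We require $i\in N_i$, and $j\in N_i$ if and only if $i\in N_j$. Write $D_n=\max_i|N_i|$ and $\sigma_n^2=\operatorname{Var}\hat\tau_n$, and define
$$
\hat\sigma_n^2=\sum_i\sum_{j\in N_i}X_iX_j,\qquad T_n=\frac{\hat\tau_n-\tau_n}{\hat\sigma_n},\tag{2.1}
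$$
with $T_n=0$ if $\hat\sigma_n^2\le0$. As in Yang (2025), these quantities are observable under a null hypothesis that specifies the $\theta_i$.

**Assumption 1 (Conditional Centring).** For every $i$, $\mathbb E[\zeta_i\mid \zeta_j,\ j\notin N_i]=0$.

**Assumption 2 (Local Dependence).** Either

(a) for every $i$, $\zeta_i$ is independent of the vector $(\zeta_j)_{j\notin N_i}$; or

(b) the vectors $(\zeta_i)_{i\in A}$ and $(\zeta_j)_{j\in A'}$ are independent whenever $A'\cap\bigcup_{i\in A}N_i=\emptyset$.

Assumption 2(b), the dependency-graph condition, implies 2(a), which implies Assumption 1. Assumption 2(a) is the property behind Definition 3 of Yang (2025), and is condition (LD1) of Chen and Shao (2004). Assumption 1 already gives $\mathbb E\hat\sigma_n^2=\sigma_n^2$.

**Example 1 (Unrestricted Baseline Dependence).** Let the coordinates of $z$ be independent. Suppose that $\hat\theta_i$ depends on $z$ only through $(z_k)_{k\in A_i}$, where $A_i\cap A_j=\emptyset$ for $j\notin N_i$. Integrate out $(z_k)_{k\in A_i}$ first. This shows that Assumption 1 holds if the realised effect $\mathbb E_z\hat\theta_i(z,\omega)$ has conditional mean $\theta_i$ given the functions $\hat\theta_j(\cdot,\omega)$, $j\notin N_i$. Only the predictability of effects is restricted. If the realised effects do not vary with $\omega$, the baseline outcomes may have any dependence structure.

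Our remaining examples use one device. Given a centred random vector $e(\omega)$, take independent fair binary assignments and set
$$
\tilde y_i=(z_i-\tfrac12)e_i(\omega),\qquad \psi_i=4z_i-2,\qquad \nu_{ni}=1/n.\tag{2.2}
$$
Here $\psi_i$ is the Horvitz–Thompson representer, $\theta_i=0$, and $\zeta_i=e_i$.

**Example 2 (A Random Correlation).** Let $n$ be even. Take independent signs $s_0,s_1,\dots$, all fair except that $\mathbb P(s_0=1)=2/3$. In (2.2), let $e_{2k-1}=2s_k$ and $e_{2k}=s_0s_k$. Assumption 2(a) holds with the pairs $\{2k-1,2k\}$ as neighbourhoods, and
$$
\sqrt n\,\hat\tau_n=\frac{2+s_0}{\sqrt n}\sum_{k=1}^{n/2}s_k,\qquad n\hat\sigma_n^2=\frac{(2+s_0)^2}2,\qquad n\sigma_n^2=\frac{19}6 .
$$
The standardised estimator converges to a non-normal scale mixture, and $\hat\sigma_n^2/\sigma_n^2$ does not converge to one. Nevertheless, $T_n$ is asymptotically standard normal.

Thus Theorems 4 and 5 of Yang (2025) need more than Assumption 2(a), and we read them under 2(b). Under the weaker assumptions, the appropriate statistic is $T_n$.

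## 3 Asymptotic Normality under Conditional Centring

The amount of dependence is measured by the single fourth-order quantity
$$
\delta_n^2=\sum_{i=1}^n\mathbb E\Big[|X_i|\Big(\sum_{j\in N_i}|X_j|\Big)^3\Big].\tag{3.1}
$$

**Theorem 1 (Asymptotic Normality).** *Under Assumption 1, suppose that $\delta_n<\infty$ and that $\mathbb P(\hat\sigma_n^2\le K\delta_n)\to0$ for every $K>0$. Then $T_n\xrightarrow{d}\mathcal N(0,1)$.*

The theorem does not require $\hat\sigma_n^2$ to converge, or even to have a deterministic order of magnitude. The following conditions express it in terms of neighbourhood sizes.

**Assumption 3 (Weights and Moments).** $\sup_{n,i}n\nu_{ni}<\infty$ and $\sup_{n,i}\mathbb E\zeta_i^4<\infty$.

**Assumption 4 (Cubic Mean Neighbourhood Size).** $\big(n^{-1}\sum_i|N_i|^3\big)^{1/3}=o(n^{1/3})$.

**Assumption 5 (Non-Degeneracy).** Either (a) $\lim_{c\downarrow0}\limsup_n\mathbb P(n\hat\sigma_n^2\le c)=0$, or (b) $\inf_nn\sigma_n^2>0$.

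**Corollary 1 (The Cube-Root Condition).** *Let Assumptions 3 and 4 hold.*

*(a) Under Assumptions 1 and 5(a), $T_n\xrightarrow{d}\mathcal N(0,1)$.*

*(b) Under Assumptions 2(b) and 5(b), $\hat\sigma_n^2/\sigma_n^2\to1$ in mean square, and both $T_n$ and $(\hat\tau_n-\tau_n)/\sigma_n$ converge in distribution to $\mathcal N(0,1)$. This remains true if any deterministic set of uncorrelated pairs is omitted from (2.1).*

Assumptions 3 and 5(b) follow from the hypotheses of Theorem 4 of Yang (2025). Part (b) therefore contains that theorem and its three studentised corollaries, with $D_n=o(n^{1/4})$ replaced by Assumption 4. The latter holds if $D_n=o(n^{1/3})$, and it also permits a bounded number of neighbourhoods of size $o(n^{2/3})$.

In part (a), Assumption 5(a) cannot be replaced by 5(b). If Example 2 is modified so that $e_{2k-1}=s_k$, then 5(b) holds but $T_n=0$ with probability at least $1/3$.

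The proof uses the method of Stein (1972), with test functions of four variables: the estimation error, its estimated variance, and two cubic sums. After averaging over scales, every limit point satisfies an exact differential equation. That equation has no probability solution unless both cubic sums vanish.

## 4 Rate of Convergence under Local Dependence

Under local dependence, the cancellation in the cubic sums can be quantified. Let $\Phi$ be the standard normal distribution function, and write
$$
d_K(U)=\sup_y|\mathbb P(U\le y)-\Phi(y)|,\qquad \beta_n^2=D_n^3\sum_i\mathbb EX_i^4 .
$$

**Theorem 2 (Fourth-Moment Berry–Esseen Bound).** *There is an absolute constant $C$ such that the following hold under Assumption 2(a) whenever $\beta_n<\infty$.*

*(a) For every $v>0$,*
$$
d_K(T_n)\le C\big\{\beta_n/v+\mathbb P(\hat\sigma_n^2<v)\big\}.
$$

*(b) If $\sigma_n>0$, then*
$$
d_K\Big(\frac{\hat\tau_n-\tau_n}{\sigma_n}\Big)\le C\,\frac{\beta_n+(\operatorname{Var}\hat\sigma_n^2)^{1/2}}{\sigma_n^2}.
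$$

**Corollary 2 (Dependency Graphs).** *Under Assumption 2(b), if $\sigma_n>0$, then*
$$
d_K(T_n)+d_K\Big(\frac{\hat\tau_n-\tau_n}{\sigma_n}\Big)\le C\,\frac{D_n^{3/2}}{\sigma_n^2}\Big(\sum_i\mathbb EX_i^4\Big)^{1/2}.\tag{4.1}
$$
*Under Assumptions 3 and 5(b), the right side is $O(D_n^{3/2}n^{-1/2})$.*

The right side of (4.1) is the second term of (1.1) alone. Compared with Theorem 3.1 of Cai, Shao and Zhang (2026), it has neither the cubic term nor the extra factor for studentisation; their studentiser is also recentred at the sample mean. The bound of Janisch (2026) needs fewer moments than (4.1), but is of larger order in the regime studied here. For example, take $D_n\asymp n^{3/10}$, $\sigma_n^2\asymp1/n$, equal weights and unit-level moments of order one. Those bounds then diverge, whereas (4.1) is $O(n^{-1/20})$.

## 5 Sharpness of the Cube-Root Threshold

The first result shows that neither the threshold nor the rate can be improved, even for independent clusters.

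**Proposition 1 (Lower Bound for Normal Approximation).** *There is $c>0$ with the following property. For all integers $1\le D\le n$, some experiment of the form (2.2) satisfies Assumption 2(b) with $D_n=D$, $\mathbb E\zeta_i^4\le1$ and $n\sigma_n^2\ge1/4$, and has*
$$
\min\big\{d_K(T_n),\ d_K\big((\hat\tau_n-\tau_n)/\sigma_n\big)\big\}\ge c\min\{1,D^{3/2}n^{-1/2}\}.
$$

In particular, $o$ cannot be replaced by $O$ in Assumption 4. The construction uses heavy tails. For variance estimation, the same threshold persists with light tails and for every possible estimator.

**Proposition 2 (Impossibility of Variance Estimation).** *Fix $c>0$. There are two sequences of experiments of the form (2.2), with Gaussian $e$ and $\operatorname{Var}e_i\le12$, such that:*

*(i) for large $n$, both satisfy Assumption 2(b) with the same neighbourhoods and $D_n\le cn^{1/3}$;*

*(ii) $n\sigma_n^2\to1$ in the first sequence and $n\sigma_n^2\to2$ in the second;*

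*(iii) no statistic $V_n$ satisfies $V_n/\sigma_n^2\to1$ in probability under both.*

## 6 Conclusion

With bounded fourth moments and root-$n$ non-degeneracy, the boundary for normal inference from one experiment lies at neighbourhoods of size $n^{1/3}$. Below it, the studentised Riesz estimator is asymptotically normal under conditional centring alone. At it, both normal approximation and variance estimation can fail.

Our optimal rate is proved under local dependence and in terms of the maximum neighbourhood size. We do not know whether Theorem 2(a) holds under Assumption 1 with $\delta_n$ in place of $\beta_n$.

## Appendix A Notation Summary

| Symbol | Description |
|---|---|
| $X_i$ | Weighted estimation error of unit $i$ |
| $N_i$, $D_n$ | Neighbourhood of unit $i$; largest neighbourhood size |
| $\delta_n$, $\beta_n$ | Fourth-order quantities in Theorems 1 and 2 |
| $W$, $Q$ | Linear and quadratic sums, equal to $\hat\tau_n-\tau_n$ and $\hat\sigma_n^2$ at $X$ |
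| $P$, $G$ | Signed cubic sums |
| $R$, $\bar R$ | Quartic sums, with means $\delta_n^2$ and $\beta_n^2$ at $X$ |
| $x^{(i)}$ | The vector $x$ with its coordinates in $N_i$ set to zero |

## Appendix B Lemmas and Proofs

We omit the index $n$ and write $i\sim j$ for $j\in N_i$. Sums run over ordered tuples, with repetitions allowed. Constants $C$ and those in $O(\cdot)$ are absolute unless indicated.

### B.1 Local sums

For a real vector $x$, put $Y_i=\sum_{j\sim i}x_j$ and $B_i=\sum_{j\sim i}|x_j|$. Define
$$
W=\sum_ix_i,\quad Q=\sum_ix_iY_i,\quad P=\sum_ix_iY_i^2,\quad G=2P-H,\quad R=\sum_i|x_i|B_i^3,\quad \bar R=D^3\sum_ix_i^4,
$$
where $H$ is the sum of $x_ix_jx_k$ over triples with $i\sim j\sim k\sim i$. The arithmetic–geometric mean inequality gives $R\le\bar R$.

For a function $U$ of $x$, write $\Delta_iU=U(x)-U(x^{(i)})$. Then $\Delta_iW=Y_i$, and inclusion–exclusion gives
$$
\Delta_iQ=2\sum_{j\sim i}x_jY_j-\sum_{j,k\in N_i,\ j\sim k}x_jx_k .
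$$
Consequently
$$
\sum_ix_i\Delta_iW=Q,\qquad \sum_ix_i(\Delta_iW)^2=P,\qquad \sum_ix_i\Delta_iQ=G.\tag{B.1}
$$
Finally, let
$$
B_{i,2}=\sum_{j\sim i}|x_j|B_j,\qquad B_{i,3}=\sum_{j\sim i}|x_j|(B_j^2+B_{j,2}),\qquad M_i=\max\{B_i,B_{i,2}^{1/2},B_{i,3}^{1/3}\}.
$$

**Lemma 1.** *We have $|\Delta_iW|\le M_i$, $|\Delta_iQ|\le2M_i^2$ and $|\Delta_iP|+|\Delta_iG|\le6M_i^3$. Moreover, $\sum_i|x_i|M_i^3\le4R$.*

*Proof.* The first two bounds follow by summing the absolute values of the deleted monomials. Both $P$ and $G$ are sums of $x_kx_jx_l$ over $k\sim j\sim l$, with coefficients $1$ and $2-\mathbf 1\{k\sim l\}$ respectively. The triples that meet $N_i$ have total absolute weight at most $2B_{i,3}$, which gives the third bound.

For $0\le s\le2$, Young's inequality gives $\sum_{i\sim j}|x_ix_j|B_i^sB_j^{2-s}\le R$. With $s=1$, this yields
$$
\sum_i|x_i|B_{i,3}=\sum_j|x_j|B_j(B_j^2+B_{j,2})\le2R.
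$$
By Jensen's inequality, $B_{i,2}^{3/2}\le B_i^{1/2}\sum_{j\sim i}|x_j|B_j^{3/2}$. The case $s=1/2$ therefore gives $\sum_i|x_i|B_{i,2}^{3/2}\le R$. Adding $\sum_i|x_i|B_i^3=R$ completes the proof. ∎

### B.2 The limit theorem

Let $S(x)=(W,Q,P,G)$. For a function $F$ of $(w,q,p,g)$, define
$$
\mathcal AF=wF-qF_w-gF_q+\tfrac12pF_{ww}.
$$

**Lemma 2.** *Under Assumption 1, for $F\in C_c^\infty(\mathbb R^4)$ and $\lambda>0$,*
$$
|\mathbb E\,\mathcal AF(S(X/\lambda))|\le C_F\,\delta^2/\lambda^4 .
$$

*Proof.* By scaling, take $\lambda=1$. With $F$ and its derivatives evaluated at $S(X)$,
$$
\big|F(S(X^{(i)}))-F+F_w\Delta_iW+F_q\Delta_iQ-\tfrac12F_{ww}(\Delta_iW)^2\big|\le C_FM_i^3 .
$$
For $M_i\le1$, this follows from Taylor's theorem and Lemma 1. For $M_i>1$, each term on the left is at most $C_FM_i^2$.

Multiply the expression inside the absolute value by $X_i$ and sum over $i$. By (B.1) and Lemma 1, $\sum_iX_iF(S(X^{(i)}))$ differs from $\mathcal AF(S(X))$ by at most $C_FR$. The former has mean zero by Assumption 1. ∎

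We use Marcinkiewicz's theorem: if the exponential of a polynomial is a characteristic function, then the polynomial has degree at most two.

**Lemma 3.** *(a) Let $p,q$ be constants. Suppose that a probability measure $\mu$ on $\mathbb R$ satisfies $\int(wf-qf'+\frac12pf'')\,d\mu=0$ for all $f\in C_c^\infty(\mathbb R)$. Then $p=0$, $q\ge0$ and $\mu=\mathcal N(0,q)$.*

*(b) Let $p,g$ be constants. Suppose that a probability measure $\mu$ on the $(w,q)$-plane satisfies $\int\mathcal Af\,d\mu=0$ for all $f\in C_c^\infty(\mathbb R^2)$. Then $p=g=0$.*

*Proof.* (a) As tempered distributions, $w\mu+q\mu'+\frac12p\mu''=0$. The characteristic function $\hat\mu$ is therefore a continuous distributional solution of $\hat\mu'(t)=(-qt+\mathrm ipt^2/2)\hat\mu(t)$. Hence $\hat\mu(t)=\exp(-qt^2/2+\mathrm ipt^3/6)$. Marcinkiewicz's theorem gives $p=0$, and $|\hat\mu|\le1$ gives $q\ge0$.

(b) Let $\pi$ be the law of $q$. Let $\alpha=e^\varphi$, where $\varphi(q)$ is smooth and $(1+|q|)(\alpha+|\alpha'|+\alpha|\varphi''|)$ is bounded on the support of $\pi$. For $f=w\alpha-g\alpha'$, direct calculation gives
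$$
\mathcal Af=\alpha\big\{(w-g\varphi')^2+g^2\varphi''-q\big\}.
$$
Take a smooth compactly supported $\chi:\mathbb R^2\to[0,1]$ equal to one near the origin, and put $\chi_A=\chi(\cdot/A)$. On the support of $\mu$, the function $\mathcal A(\chi_Af)-\chi_A\mathcal Af$ is bounded uniformly in $A\ge1$. This holds because the derivatives of $\chi_A$ are $O(1/A)$ and $|w|=O(A)$ on its support. The same function tends to zero pointwise as $A\to\infty$. Apply the hypothesis to $\chi_Af$, discard the non-negative square, and let $A\to\infty$ to obtain
$$
\int e^{\varphi}(g^2\varphi''-q)\,d\pi\le0.\tag{B.2}
$$

First take $\varphi=-q^2/2-s(q+g^2)$. Then (B.2) reads
$$
\int(q+g^2)e^{-q^2/2}e^{-s(q+g^2)}\,d\pi\ge0.
$$
If $\pi(q<-g^2)>0$, the left side tends to $-\infty$ as $s\to\infty$. The support of $\pi$ therefore has a smallest point $q_0$.

Suppose that $g\ne0$. Choose $\varphi_0\in C_c^\infty(\mathbb R)$ with $g^2\varphi_0''(q)-q\ge1$ on $[q_0,q_0+2]$, and take $\varphi=\varphi_0-s(q-q_0)$ with $s\ge1$. This interval contributes at least a positive multiple of $e^{-s}\pi([q_0,q_0+1])$ to (B.2). The remaining contribution is bounded in absolute value by a multiple of $e^{-2s}$. The integral is thus positive for large $s$, a contradiction.

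Hence $g=0$. Product test functions now show that the conditional law of $w$ given $q$ satisfies the hypothesis of (a) for $\pi$-almost every $q$. A countable dense family of test functions gives a common null set. Thus $p=0$. ∎

*Proof of Theorem 1.* The hypothesis forces $\delta_n>0$ for large $n$. Choose $K_n\to\infty$ such that $\mathbb P(Q\le K_n^2\delta_n)\to0$, and divide $X$ by $(K_n\delta_n)^{1/2}$. This leaves $T_n$ unchanged. We may therefore assume that $\delta_n\to0$ and that $Q\to\infty$ in probability.

Define
$$
\lambda\circ(w,q,p,g)=(\lambda w,\lambda^2q,\lambda^3p,\lambda^3g),\qquad \rho=|w|+|q|^{1/2}+|p|^{1/3}+|g|^{1/3}.
$$
Write $S=S(X)$. The variables $\Theta_n=\rho(S)^{-1}\circ S$ lie in the compact set $\{\rho=1\}$, where we use an arbitrary point of this set if $S=0$. It suffices to prove the conclusion along any subsequence on which $\Theta_n$ converges in distribution, say to $\Theta$. Define a measure on $\mathbb R^4\setminus\{0\}$ by
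$$
\Pi(A)=\int_0^\infty\mathbb P(\lambda\circ\Theta\in A)\,\frac{d\lambda}\lambda .
$$

Let $F$ be smooth and supported in $\{1/c\le\rho\le c\}$ for some $c>1$. The random variable
$$
\int_1^\infty\mathcal AF(S(X/\lambda))\,\frac{d\lambda}\lambda
$$
is bounded by $2\log c\,\|\mathcal AF\|_\infty$, and its mean tends to zero by Lemma 2. On the event $\{\rho(S)\ge c\}$, whose probability tends to one, it equals $\int_0^\infty\mathcal AF(\lambda\circ\Theta_n)\,d\lambda/\lambda$. This is a bounded continuous function of $\Theta_n$. Therefore
$$
\int\mathcal AF\,d\Pi=0\qquad\text{for all }F\in C_c^\infty(\mathbb R^4\setminus\{0\}).\tag{B.3}
$$

The restriction of $\Pi$ to $\{1/c<|(p,g)|<c\}$ has mass at most $\frac23\log c$, so it can be disintegrated over $(p,g)$. Apply (B.3) to products $f(w,q)m(p,g)$, with $f$ in a countable dense family. Almost every conditional law then satisfies the hypothesis of Lemma 3(b) with $(p,g)\ne0$. The restriction must therefore vanish. Since $c$ is arbitrary, $p=g=0$ holds $\Pi$-almost everywhere.

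Similarly, $\Pi$ is finite on $\{1/c<|q|<c\}$. Apply (B.3) to $f(w)m(q)$ times a cutoff in $(p,g)$ that equals one at the origin. Lemma 3(a) shows that, on $\{q\ne0\}$, we have $q>0$ and the conditional law of $w$ given $q$ is $\mathcal N(0,q)$.

Next take $f$ supported away from zero and $m(0)=1$. The set $\{q\ne0\}$ contributes zero to (B.3), so $\int_{\{q=0\}}wf(w)\,d\Pi=0$ for every such $f$. Hence $\Pi(q=0)=0$.

It follows that the $q$-coordinate of $\Theta$ is positive almost surely. Each orbit with $q>0$ meets $\{1\le q\le e^2\}$ in a set of $d\lambda/\lambda$-measure one, and $w/\sqrt q$ is constant on orbits. The law of $w/\sqrt q$ at $\Theta$ therefore equals its law under $\Pi$ restricted to $\{1\le q\le e^2\}$, which is $\mathcal N(0,1)$. On $\{Q>0\}$, $T_n$ is the value of $w/\sqrt q$ at $\Theta_n$. The continuous mapping theorem completes the proof. ∎

*Proof of Corollary 1.* Put $m_4=\max_i\mathbb EX_i^4=O(n^{-4})$. Hölder's inequality gives $\delta_n^2\le m_4\sum_i|N_i|^3=o(n^{-2})$, so (a) follows from Theorem 1.

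Under Assumption 2(b), $\operatorname{Cov}(X_iX_j,X_kX_l)=0$ unless one of $i,j$ is a neighbour of one of $k,l$. By symmetry and Hölder's inequality,
$$
\operatorname{Var}Q\le4\sum_{i\sim j\sim k\sim l}\|X_i\|_4\|X_j\|_4\|X_k\|_4\|X_l\|_4\le4\min\Big\{m_4\sum_i|N_i|^3,\ \beta_n^2\Big\}.\tag{B.4}
$$
The last step uses $\sum_{j\sim k}|N_j||N_k|\le\sum_j|N_j|^3$ for the first bound, and the arithmetic–geometric mean inequality for the second. Thus $Q/\sigma_n^2\to1$ in mean square, and Assumption 5(a) holds. Part (a) and Slutsky's theorem give both limits.

Omitting uncorrelated pairs changes neither the mean nor the bound (B.4). The resulting variance estimator is therefore also ratio-consistent, and Slutsky's theorem applies again. ∎

### B.3 Cancellation in the cubic sums

Let $Z(x)=\sum_I\prod_{i\in I}x_i$, where $I$ ranges over the sets containing no two distinct neighbours, including the empty set. This is the independence polynomial of the graph. It plays the role that the product $\prod_i(1+x_i)$ plays in McLeish (1974).

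The next lemma holds for any finite graph. It is a third-order form of the classical cluster expansion, and the induction in its proof is standard; see Shearer (1985) and Scott and Sokal (2005).

**Lemma 4.** *If $\max_iB_i\le1/8$, then $Z(x)>0$ and*
$$
\log Z(x)=W-\tfrac12Q+\tfrac16(P+G)+O(R).
$$

*Proof.* We first show that $Z>0$ and that setting a coordinate $x_i$ to zero changes $\log Z$ by at most $2|x_i|$. We use induction on the number of non-zero coordinates, starting from $Z(0)=1$.

Let $x_i\ne0$, and let $x^0$ be $x$ with this coordinate set to zero. Then $Z(x)=Z(x^0)+x_iZ(x^{(i)})$. The induction hypothesis gives $Z(x^0)>0$ and $0<Z(x^{(i)})/Z(x^0)\le e^{1/4}$. Thus $Z(x)/Z(x^0)=1+t$ with $|t|\le e^{1/4}|x_i|\le1/6$, and $|\log(1+t)|\le2|x_i|$, as required.

Put $\varrho_i=\partial_i\log Z=Z(x^{(i)})/Z(x)$. The claim just proved gives $|\log\varrho_i|\le2B_i$. Let $x(s)$ be $x$ with its coordinates in $N_i$ multiplied by $s\in[0,1]$. Then
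$$
\log\varrho_i(x)=-\int_0^1\sum_{j\sim i}x_j\varrho_j(x(s))\,ds.\tag{B.5}
$$
The quantities $B_j$ and $B_{j,2}$ are no larger at $x(s)$ than at $x$. Inserting $\varrho_j=1+O(B_j)$ into (B.5) gives $\log\varrho_i=-Y_i+O(B_{i,2})$. Hence $\varrho_i=1-Y_i+O(B_i^2+B_{i,2})$.

Insert this sharper estimate into (B.5), and use $\frac d{ds}Q(x(s))=2\sum_{j\sim i}x_jY_j(x(s))$. We obtain $\log\varrho_i=-Y_i+\frac12\Delta_iQ+O(B_{i,3})$. Since $M_i\le1$,
$$
\varrho_i=1-Y_i+\tfrac12(\Delta_iQ+Y_i^2)+O(M_i^3).
$$
Substitute this into $\log Z(x)=\int_0^1\sum_ix_i\varrho_i(sx)\,ds$, and apply (B.1) and Lemma 1. ∎

From now on, the sums $W,Q,P,G,R,\bar R$ are evaluated at $X$ unless indicated.

**Lemma 5.** *Let Assumption 2(a) hold, and let $\beta^2\ge\mathbb E\bar R$. For every $a>0$, there is a random variable $\xi_a\ge0$ with $\mathbb Ee^{\xi_a}\le5$ such that*
$$
|P|+|G|\le C\big\{aQ_++(\bar R+\beta^2)/a+a^3\xi_a\big\}.
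$$

*Proof.* By scaling, take $a=1$.

*Truncation.* Put $U_i=D|X_i|$, $V_i=U_i+\|U_i\|_4$ and
$$
X_i'=X_i\mathbf 1\{U_i\le1\}-\mathbb E[X_i\mathbf 1\{U_i\le1\}].
$$
Primes on the sums denote evaluation at $X'$. The $X_i'$ are centred and satisfy Assumption 2(a). Since $\mathbb EX_i=0$,
$$
D|X_i'|\le\min\{2,V_i\},\qquad D|X_i-X_i'|\le U_i^k+\mathbb EU_i^k\le V_i^k\quad(k=2,3).
$$
Replacing one factor at a time and using Young's inequality gives
$$
|X_iX_j-X_i'X_j'|\le\frac{V_i^4+V_j^4}{D^2},\qquad |X_iX_jX_k-X_i'X_j'X_k'|\le\frac{V_i^4+V_j^4+V_k^4}{D^3}.
$$
An index occupies a given position in at most $D$ pairs $i\sim j$ and at most $D^2$ triples $i\sim j\sim k$. Also $D^{-1}\sum_iV_i^4\le8(\bar R+\beta^2)$. Therefore
$$
|Q-Q'|+|P-P'|+|G-G'|+\bar R'\le C(\bar R+\beta^2).\tag{B.6}
$$

Following Janson (2004), colour the graph properly with $D$ colours. The variables in each colour class are mutually independent, and $(DX_i')^4\in[0,16]$. Hölder's inequality over the classes gives, for $\lambda>0$,
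$$
\mathbb Ee^{\lambda\bar R'}\le\prod_i\big(\mathbb Ee^{\lambda(DX_i')^4}\big)^{1/D}\le e^{C_\lambda\beta^2}.\tag{B.7}
$$

*A three-layer polynomial.* Form a graph on $\{1,\dots,n\}\times\{-1,0,1\}$ in which $(i,h)\sim(j,h')$ when $i\sim j$ and $|h-h'|\le1$. Give $(i,0)$ the value $tX_i'$ and $(i,\pm1)$ the values $\pm uX_i'$. Let $Z_{t,u}$ be the resulting independence polynomial.

A monomial containing $(i,0)$ contains no other vertex $(j,h)$ with $j\in N_i$, so it has mean zero. Hence
$$
\mathbb EZ_{t,u}=\mathbb EZ_{0,u},\qquad \mathbb EZ_{t,0}=1.\tag{B.8}
$$
On the layered graph, the sums $W,Q,P,H$ equal
$$
tW',\qquad (t^2+2u^2)Q',\qquad (t^3+4tu^2)P',\qquad (t^3+6tu^2)H'.
$$
The last two coefficients arise as $t^3+u(t+u)^2-u(t-u)^2$ and $(t+u)^3+(t-u)^3-t^3$. For $|t|,|u|\le1/48$, every absolute neighbourhood sum is at most $2(|t|+2|u|)\le1/8$. Lemma 4 then gives $Z_{t,u}>0$ and
$$
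\log Z_{t,u}=tW'-\big(\tfrac12t^2+u^2\big)Q'+\tfrac16t^3(P'+G')+tu^2G'+O(\bar R').\tag{B.9}
$$

*Removing the linear term.* Let $t=\pm1/96$. By (B.9), $Z_{0,t}\le(Z_{2t,0}Z_{-2t,0})^{1/4}e^{C\bar R'}$. Hölder's inequality, (B.7) and (B.8) give $\mathbb EZ_{t,t}=\mathbb EZ_{0,t}\le e^{C_1\beta^2}$ for an absolute constant $C_1>0$.

Define $A_t=Z_{2t,0}^{1/3}Z_{-t,0}^{2/3}$ and $\tilde A_t=(Z_{t,t}Z_{-t,0})^{1/2}$. By Hölder's inequality, both have mean at most $e^{C_1\beta^2}$. By (B.9),
$$
\log A_t=-t^2Q'+\tfrac13t^3(P'+G')+O(\bar R'),\qquad \log\tilde A_t=-t^2Q'+\tfrac12t^3G'+O(\bar R').
$$
Let $\xi_1$ be the maximum of zero and the four variables $\log A_t-C_1\beta^2$ and $\log\tilde A_t-C_1\beta^2$, for $t=\pm1/96$. Then $\mathbb Ee^{\xi_1}\le5$. Using both signs of $t$,
$$
|P'+G'|+|G'|\le C(Q'_++\bar R'+\beta^2+\xi_1).
$$
Combining this with (B.6) proves the lemma. ∎

### B.4 The Berry–Esseen bound

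Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. Fix a smooth $\gamma>0$ that is constant on $(-\infty,0]$ and equals $q^{-1/2}$ for $q\ge1/2$.

Let $h$ be either $h_1(t)=1/(1+t^2)$ or a fixed smooth $h_2:\mathbb R\to[0,1]$ equal to one on $(-\infty,-1]$ and zero on $[1,\infty)$. For $y\in\mathbb R$ and $0<\varepsilon\le1$, put $h_\varepsilon(u)=h((u-y)/\varepsilon)$ and $\bar h_\varepsilon=\int h_\varepsilon\,d\Phi$. Let $f_\varepsilon$ be the bounded solution of Stein's equation $f'-uf=h_\varepsilon-\bar h_\varepsilon$, and define
$$
F^\varepsilon(w,q)=\chi(q)\gamma(q)f_\varepsilon(u),\qquad u=w\gamma(q).
$$
Since $q\gamma^2=1$ on the support of $\chi$,
$$
wF^\varepsilon-qF^\varepsilon_w=-\chi(q)\{h_\varepsilon(u)-\bar h_\varepsilon\}.\tag{B.10}
$$
Write $L=2+2|y|$ and $d=d(u)=\{\varepsilon^2+(u-y)^2\}^{1/2}$.

**Lemma 6.** *Write $F=F^\varepsilon$, with $F$ and its derivatives evaluated at $(w,q)$ unless indicated.*

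*(a) $\|F^\varepsilon-F^{\varepsilon'}\|_\infty\le C|\varepsilon-\varepsilon'|$.*

*(b) $|F_q|+|F_{ww}|\le C(1+q_+)^{-1}\{\varepsilon/d^2+1+\min(|u|,L)\}$.*

*(c) If $|w_1|\le M$ and $|q_1|\le2M^2$, then*
$$
\big|F(w-w_1,q-q_1)-F+w_1F_w+q_1F_q-\tfrac12w_1^2F_{ww}\big|\le CM^3(d^{-2}+L^2).
$$

*Proof.* If $\phi$ and $b$ have polynomial growth and $\phi'-u\phi=b$, then
$$
\phi(u)=-e^{u^2/2}\int_u^\infty b(t)e^{-t^2/2}dt=e^{u^2/2}\int_{-\infty}^ub(t)e^{-t^2/2}dt.\tag{B.11}
$$
We use the first form for $u\ge0$ and the second for $u<0$, together with $e^{u^2/2}\int_{|u|}^\infty e^{-t^2/2}dt\le\min\{2,1/|u|\}$. For $f=f_\varepsilon$, this gives $|f|+|uf|+|f'|\le C$. It also gives
$$
\|f_\varepsilon-f_{\varepsilon'}\|_\infty\le C\|h_\varepsilon-h_{\varepsilon'}\|_{L^1}\le C|\varepsilon-\varepsilon'|\int|th'(t)|\,dt,
$$
which proves (a).

For $1\le k\le3$, we have $|h_\varepsilon^{(k)}|\le C\varepsilon/d^{k+1}\le Cd^{-k}$ and
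$$
f^{(k+1)}-uf^{(k)}=h_\varepsilon^{(k)}+kf^{(k-1)}.\tag{B.12}
$$
If $|u|\ge L$, then $d\ge|u|/2$. Induction using (B.11) and (B.12) gives $|f^{(k)}(u)|\le C|u|^{-k-1}$ there for $0\le k\le3$. Put $d_*=\min\{d,1/L\}$. If $|u|\le L$, then (B.12) gives
$$
|f''|\le C(\varepsilon/d^2+1+|u|)\le C/d_*,\qquad |f'''|\le C/d_*^2 .
$$
Since $\partial_qu=u\gamma'/\gamma$, for $j+k\le3$ we have
$$
\partial_w^j\partial_q^kF=\sum_{l=0}^kc_{jkl}(q)\,u^lf^{(j+l)}(u),\qquad |c_{jkl}(q)|\le C(1+q_+)^{-(1+j)/2-k}.
$$
These estimates prove (b). They also give
$$
|F_w|\le C,\qquad |F_q|\le CL,\qquad |\partial_w^j\partial_q^kF|\le Cd_*^{\,1-j-2k}\quad(1\le j+k\le3).\tag{B.13}
$$

For (c), let $c>0$ be a small absolute constant. If $M>cd_*$, then (B.13) bounds the left side by $C(M+M^2/d_*)\le CM^3/d_*^2$.

If $M\le cd_*$, consider the path $(w-sw_1,q-s^2q_1)$ for $0\le s\le1$. Because $\gamma$ is bounded and $\log\gamma$ is Lipschitz, $u$ moves by at most $C(M+|u|M^2)$ along the path. Since $|u|\le L+d$, this is at most $d/2$ when $c$ is small. Hence $d_*$ stays above half its initial value.

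The third derivative of $F$ along the path is a sum of terms bounded by $C|w_1|^j|q_1|^k|\partial_w^j\partial_q^kF|$, with $j+k\le3\le j+2k$. By (B.13), each is at most $CM^3/d_*^2$. Taylor's theorem in $s$ and the inequality $d_*^{-2}\le d^{-2}+L^2$ finish the proof. ∎

The next proof bounds the Kolmogorov distance in terms of itself, in the spirit of Bolthausen (1984). The smoothing width is random and is chosen to dominate the realised quartic sum.

*Proof of Theorem 2.* (a) Rescale so that $v=1$, and put $\beta=\beta_n$. We may assume $0<\beta\le1$, since the bound is otherwise trivial. Set
$$
p_0=\mathbb P(Q<1),\qquad T=W\gamma(Q),\qquad \kappa=d_K(T).
$$
Because $T=T_n$ on $\{Q\ge1\}$, it suffices to show that $\kappa\le C(\beta+p_0)$.

Fix $|y|\le\beta^{-1/2}$, so that $L\le4\beta^{-1/2}$. For a constant $K\ge1$ to be chosen, define
$$
r=\min\{1,(\bar R+\beta^2)^{1/2}\},\qquad \varepsilon=\min\{1,Kr\},\qquad J=\frac{\varepsilon^2}{d(T)^2}=h_1\Big(\frac{T-y}\varepsilon\Big).
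$$
Note that $\mathbb Er^2\le2\beta^2$. Until $K$ is chosen, constants do not depend on it.

*Step 1: the Stein identity.* Let $\varepsilon_i$ be $\varepsilon$ evaluated at $X^{(i)}$. Assumption 2(a) gives
$$
\mathbb E\sum_iX_iF^{\varepsilon_i}(W-\Delta_iW,\,Q-\Delta_iQ)=0.\tag{B.14}
$$
Put $m_i=\Delta_i\bar R\ge0$, so that $\sum_im_i\le D\bar R$. We have
$$
|\varepsilon-\varepsilon_i|\le\min\{1,Km_i/\beta\}\le(K/\beta)m_i^{3/4}.
$$
Young's inequality gives
$$
\sum_i|X_i|m_i^{3/4}\le\frac1D\sum_i\big(\tfrac14D^4X_i^4+\tfrac34m_i\big)\le\bar R.
$$
By Lemma 6(a), replacing each $\varepsilon_i$ by $\varepsilon$ in (B.14) costs at most $CK\beta$.

Now expand using Lemma 6(c), with $M=M_i$. By Lemma 1, the total remainder is at most
$$
C\bar R(J/\varepsilon^2+L^2)\le C(J/K^2+\bar R+\bar RL^2),
$$
where we used $\varepsilon^2\ge K^2\bar R$ when $\varepsilon<1$, and $J\le1$ otherwise. Equations (B.1) and (B.10) therefore give
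$$
|\mathbb E[h_\varepsilon(T)-\bar h_\varepsilon]|\le p_0+CK\beta+\frac C{K^2}\mathbb EJ+\mathbb E\big[|GF_q|+|PF_{ww}|\big].\tag{B.15}
$$

*Step 2: the cubic terms.* Let $a_*$ be the smallest element of $\{1,1/2,1/4,\dots\}$ that is at least $r$. Then $r\le a_*<2r$, and Markov's inequality gives $\mathbb P(a_*=a)\le8\beta^2/a^2$. Lemma 5 holds simultaneously at all these scales. Using it at $a_*$ yields
$$
|P|+|G|\le Cr(1+Q_++\eta),\qquad \eta=\bar R+\beta^2+a_*^2\xi_{a_*}.\tag{B.16}
$$
The fourth moments of the $\xi_a$ are uniformly bounded. Hölder's inequality, summed over the dyadic scales, gives
$$
\begin{aligned}
\mathbb E\eta&\le2\beta^2+C\sum_aa^2(\beta^2/a^2)^{1/2}\le C\beta,\\
\mathbb E[r\eta]&\le2\beta^2+C\sum_aa^3(\beta^2/a^2)^{3/4}\le C\beta^{3/2}.
\end{aligned}\tag{B.17}
$$
Since $r/\varepsilon=\max\{r,1/K\}\le1$ and $J\le1$, Lemma 6(b) and (B.16) imply
$$
\begin{aligned}
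|GF_q|+|PF_{ww}|&\le Cr(1+\eta)\{J/\varepsilon+1+\min(|T|,L)\}\\
&\le C\{J/K+r+\eta+r\min(|T|,L)+Lr\eta\}.
\end{aligned}
$$
Integrating tail probabilities gives $\mathbb E\min(T^2,L^2)\le1+2L^2\kappa$. By Cauchy–Schwarz, $\mathbb E[r\min(|T|,L)]\le C(\beta+\sqrt{\beta\kappa})$. Substituting into (B.15) and using (B.17), we obtain, for both choices of $h$,
$$
|\mathbb E[h_\varepsilon(T)-\bar h_\varepsilon]|\le\frac{C_0}K\,\mathbb EJ+C\big(K\beta+p_0+\sqrt{\beta\kappa}\big),\tag{B.18}
$$
where $C_0\ge1$ is absolute.

*Step 3: closing the inequality.* Choose $K=2C_0$. For $h=h_1$, we have $h_\varepsilon(T)=J$ and $\bar h_\varepsilon\le2\varepsilon$. Since $\mathbb E\varepsilon\le C\beta$, (B.18) gives
$$
\mathbb EJ\le C(\beta+p_0+\sqrt{\beta\kappa}).
$$
For $h=h_2$, we have $|h_\varepsilon(T)-\mathbf 1\{T\le y\}|\le2J$ and $|\bar h_\varepsilon-\Phi(y)|\le\varepsilon$. Hence
$$
|\mathbb P(T\le y)-\Phi(y)|\le C(\beta+p_0+\sqrt{\beta\kappa}).
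$$
Monotonicity and $\Phi(-\beta^{-1/2})\le\beta$ extend this to all $y$. Taking the supremum and solving for $\kappa$ proves (a).

(b) Rescale so that $\sigma_n^2=\mathbb EQ=1$. Put $\beta=\beta_n+(\operatorname{Var}Q)^{1/2}$, which we may assume is at most one. Repeat the argument with $\chi\equiv\gamma\equiv1$, so that $T=W$ and the term $p_0$ disappears. Lemma 6(a) and (c) hold with the same proofs, and there are two changes.

First, (B.10) acquires the term $(1-Q)f_\varepsilon'(W)$, whose absolute mean is at most $C\beta$. Second, Lemma 6(b) loses the factor $(1+q_+)^{-1}$. To compensate, put $\tilde\eta=\eta+|Q-1|$, so that $1+Q_++\eta\le2(1+\tilde\eta)$. The final bounds in (B.17) hold for $\tilde\eta$, because $\mathbb E|Q-1|\le\beta$ and $\mathbb E[r|Q-1|]\le\sqrt2\beta^2$. Steps 2 and 3 then give $\kappa\le C\beta$. ∎

*Proof of Corollary 2.* By (B.4), $(\operatorname{Var}Q)^{1/2}\le2\beta_n$. Markov's inequality gives $\mathbb P(Q<\sigma_n^2/2)\le4\beta_n/\sigma_n^2$. Apply both parts of Theorem 2, with $v=\sigma_n^2/2$ in part (a). ∎

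### B.5 Lower bounds

*Proof of Proposition 1.* Form $m=\lfloor n/D\rfloor$ blocks of $D$ units, and use the blocks as neighbourhoods. Any remaining units are isolated and have $e_i=0$. In block $k$, let $e_i=\sqrt D\,b_k$. The $b_k$ are independent, equal $\pm1$ with probability $1/(4D^2)$ each, and equal zero otherwise. Then $\mathbb Ee_i^4\le1/2$ and $n\sigma_n^2=mD/(2n)\ge1/4$.

The integer-valued sum $\sum_kb_k$ has variance $\lambda\le n/(2D^3)$. Its characteristic function $\{1-(1-\cos t)/(2D^2)\}^m$ is non-negative, so Fourier inversion shows that its largest atom is at zero. Chebyshev's inequality puts mass at least $3/4$ on $[-2\sqrt\lambda,2\sqrt\lambda]$. Therefore
$$
\mathbb P\Big(\sum_kb_k=0\Big)\ge\frac{3}{4(1+4\sqrt\lambda)}.
$$
Both statistics vanish on this event. Since $\Phi$ is continuous, each Kolmogorov distance is at least half this probability. ∎

*Proof of Proposition 2.* For large $n$, put $b=\lfloor cn^{1/3}/11\rfloor$, $\ell=\lfloor(n/b)^{1/5}\rfloor$ and $m=\ell^5$. Then $mb/n\to1$. Place a block of $b$ units at each vertex of the torus $(\mathbb Z/\ell\mathbb Z)^5$. Two units are neighbours if their blocks coincide or are adjacent, so $D_n\le11b$. Any remaining units are isolated and have $e_i=0$.

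Let $\Lambda$ be the graph Laplacian of the torus. In experiment $j\in\{1,2\}$, the units of a block share one value of $e_i$, and the vector of block values is $\mathcal N(0,\Lambda+(j/b)I)$. Uncorrelated Gaussian subvectors are independent, so Assumption 2(b) holds. The variances are at most $12$. Since $\Lambda\mathbf 1=0$, we have $n\sigma_n^2=jmb/n\to j$.

For integer $k\in(-\ell/2,\ell/2]^5$, the eigenvalues of $\Lambda$ satisfy
$$
\lambda_k=\sum_{s=1}^54\sin^2(\pi k_s/\ell)\ge16|k|^2/\ell^2.
$$
Consequently $\sum_{k\ne0}\lambda_k^{-2}\le C\ell^4\sum_{k\ne0}|k|^{-4}\le Cm$. Put $t_k=1/(b\lambda_k+2)\le1/2$. The assignments have the same law in both experiments, so the Kullback–Leibler divergence of the first experiment from the second is
$$
\mathrm{KL}=\tfrac12\sum_k\{-t_k-\log(1-t_k)\}\le\tfrac12\sum_kt_k^2\le C(1+m/b^2)\le C(1+n/b^3).
$$
This is bounded in $n$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). If $V_n/\sigma_n^2\to1$ in probability under both sequences, both error probabilities of the test $\mathbf 1\{nV_n>3/2\}$ would tend to zero, a contradiction. ∎
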